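# Tracking the Best Quantizer Without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known zero-delay schemes that track the best scalar quantizer on every bounded sequence are randomized. We determine what is lost without randomization, for sequences in $[0,1]$ and squared error. Against $M$-level quantizers that may be changed $m$ times in $n$ steps, a deterministic code with $N\ge\max\{M,2\}$ channel symbols guarantees $N/(N-M+1)$ times the cumulative reference distortion, plus $O(\sqrt{n(m+1)}\log n)$. Here $N$ is fixed and $n,m$ are known. The code runs in linear time, and no smaller factor is possible with an additive term $o(n)$. For $N=M$ the factor is $M$, and if also $m\ge1$, the additive term is optimal up to the logarithm.

We also treat expected distortion over memoryless erasure channels without feedback, with known loss probability $0<p<1$. The reference quantizers have interval cells and are changed $o(n/\log^4 n)$ times. For multiresolution quantizers with $M_1\ge2$ base levels and $M_2\ge2$ refinement levels, where only the refinement can be lost, the optimal factor is $\max\{M_1,\ M_1M_2/(1+pM_1(M_2-1))\}$. For two independently erased descriptions with $M\ge2$ levels each, it is of order $\min\{M,1/p\}$.

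**Index Terms**—Competitive analysis, deterministic coding, individual sequences, multiple description quantization, multiresolution quantization, tracking, zero-delay coding.

## I. INTRODUCTION

Linder and Lugosi [1] showed that a fixed-rate zero-delay code can asymptotically match, on every bounded sequence, the scalar quantizer that is best in hindsight. Their scheme uses common randomness. Weissman and Merhav [2] confined the randomness to the encoder and obtained normalized redundancy $O(n^{-1/3}\log n)$. An efficient version appeared in [3]. György, Linder, and Lugosi [4] let the reference scheme change its quantizer $m$ times, and covered multiresolution and multiple description quantizers as well. The complexity of tracking was reduced in [5]. György and Neu [6] reached redundancy $n^{-1/2}$, up to logarithmic factors, against a fixed quantizer.

All these schemes draw their quantizers at random. We ask what can be guaranteed when the encoder and the decoder are deterministic. Such a guarantee holds even if the source knows the code and reacts to its state. It turns out to be multiplicative, and the problem is to find the best factor.

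Related questions have been studied for learners that see the data. In binary prediction with expert advice, determinism costs a factor of two [7]. For online $k$-clustering in finite metric spaces, Fotakis, Piliouras, and Skoulakis [8] gave a deterministic algorithm with factor $6k$ against fixed centers, and a lower bound of $k+1$. Hebbar *et al.* [9] found the order $\Theta(k)$ for a $k$-median learning problem, with a lower bound modeled on paging. Coester, Huang, and Mitzenmacher [10] gave deterministic $O(k)$-competitive algorithms for clustering on the line with movement costs. These results identify the factor up to a constant, and they impose no rate constraint. In our problem the decoder never sees the source, and it must learn every change of codebook from the symbols that also carry the data.

We obtain the exact factor for scalar quantization. It is $N/(N-M+1)$, the same expression as in the paging theorem of Sleator and Tarjan [11]. A linear-time code attains it. When $N=M$ and $m\ge1$, the code also attains the best possible dependence of the additive term on $n$ and $m$, up to a logarithm.

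For the network quantizers of [4], the answer depends on the channel. We find the exact factor for multiresolution quantization. It falls from $M_1M_2$ to $M_1$ as the loss probability rises to $1/M_1$, and is constant from there on. For balanced two-description quantization we find the factor up to an absolute constant. To our knowledge these questions have not been considered before.

The scalar algorithm uses the representation of quantizers by paths [3], [4]. Its threshold update and potential function are inspired by the Double Coverage algorithm [12]. Its weight update combines specialist experts [13], the linear update of [14], and a form of weight sharing [15]. The ingredient that preserves the exact factor over long blocks is a reflection rule, analyzed in Lemma 1. The network schemes follow the plan of learning a fractional solution and rounding it, as in [8].

Section II defines the problem and Section III describes the algorithm. Section IV proves the upper and lower bounds for scalar quantizers. Section V treats network quantizers.

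## II. DETERMINISTIC ZERO-DELAY CODING

The source is a sequence $x^n=(x_1,\dots,x_n)\in[0,1]^n$. A *deterministic zero-delay code with $N$ symbols* sends at time $t$ a symbol $b_t\in\{1,\dots,N\}$ that is a function of $x^t$. The reproduction $\hat x_t$ is a function of $b^t$. The code may depend on $n$. Its cumulative distortion is
$$L_n=\sum_{t=1}^n(x_t-\hat x_t)^2 .$$

An $M$-level quantizer is identified with its codebook, a nonempty set $Q\subset[0,1]$ of at most $M$ points. Its distortion is $d_Q(x)=\min_{q\in Q}(x-q)^2$. Its *thresholds* are the midpoints between consecutive code points. The reference distortion is
$$L^*_{n,m}=\inf\sum_{t=1}^n d_{Q_t}(x_t), \tag{1}$$
where the infimum is over sequences of quantizers with $Q_{t+1}\ne Q_t$ for at most $m$ values of $t$.

Fix a sequence $m=m_n=o(n/\ln^4n)$, possibly identically zero. Call $C\ge0$ *achievable* if there are deterministic codes, one for each $n$, such that
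$$L_n\le C\,L^*_{n,m}+o(n)$$
uniformly in $x^n$. The *optimal factor* $\kappa^*$ is the infimum of the achievable numbers. Our statements about $\kappa^*$ hold for every such sequence $m_n$.

We write $v_+=\max\{v,0\}$.

## III. A DETERMINISTIC TRACKING ALGORITHM

The algorithm works in blocks of length $\ell$. It maintains $N$ cells and shrinks each in proportion to the distortion incurred in it. The code point of a cell is chosen by a weighted vote among the edges of a graph.

Let $K=\lceil\sqrt\ell\,\rceil$. The vertices of the graph are the grid points $0,1/K,\dots,1$ and two auxiliary points $-2$ and $3$. The edge set $\mathcal E$ consists of all pairs of vertices $(\alpha,\beta)$ with $\alpha<\beta$, except $(-2,3)$. Since $\ell\ge(K-1)^2+1$,
$$|\mathcal E|=(K^2+5K+4)/2\le5\ell .$$
A codebook $Q$ on the grid is a path from $-2$ to $3$. Let $\mathcal E(Q)$ be the set of its $|Q|+1$ edges.

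Given a cell $I=[a,b]\subset[0,1]$, call $e=(\alpha,\beta)$ an *up edge* if $\alpha+\beta<a+b$, and a *down edge* otherwise. For a tentative code point $y\in I$, the edge proposes the correction
$$
g_e(y;I)=\begin{cases}
\big(\min\{\beta,\,2a-\alpha\}-y\big)_+, & e\text{ an up edge},\\[2pt]
-\big(y-\max\{\alpha,\,2b-\beta\}\big)_+, & e\text{ a down edge}.
\end{cases} \tag{2}
$$
Thus an up edge pulls $y$ toward $\beta$, but never beyond the reflection of $\alpha$ in the left endpoint of the cell. Edges leaving $-2$ are always up edges, and edges entering $3$ are always down edges. Hence $y+g_e(y;I)\in[0,1]$ and $|g_e(y;I)|\le1$.

**Algorithm 1.** Start with $\tau_j=j/N$ for $0\le j\le N$, and $w_{j,e}=1$ for $1\le j\le N$ and $e\in\mathcal E$. The cells are $I_j=[\tau_{j-1},\tau_j]$. A sample on a common endpoint is assigned to the left cell. In each block:

1. For each $j$, let $G_j(y)=\sum_e w_{j,e}\,g_e(y;I_j)$. Take $y_j=\tau_{j-1}$ if $G_j(\tau_{j-1})\le0$. Otherwise take $y_j=\tau_j$ if $G_j(\tau_j)\ge0$. In the remaining case let $y_j$ be a zero of $G_j$ in $I_j$.

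2. Round each $y_j$ to the nearest multiple of $1/\ell$. Send these values in the first $h=N\lceil\log_N(\ell+1)\rceil$ symbols of the block, while the decoder outputs $1/2$. (If the block is shorter than $h$, the message is truncated.) In the rest of the block, send the index $j$ of the cell containing $x_t$. The decoder outputs the rounded $y_j$.

3. With sums over all samples of the block assigned to cell $j$, compute
$$A_j=\sum(x_t-y_j)^2,\qquad S_j=\sum(x_t-y_j),\qquad s_j=\frac{A_j}{8\ell}.$$
Writing $g_{j,e}=g_e(y_j;I_j)$, update all the weights, and the thresholds $\tau_1,\dots,\tau_{N-1}$, by
$$w_{j,e}\leftarrow w_{j,e}\Big(1+\frac{g_{j,e}S_j}{2\ell}\Big)+1,\qquad \tau_j\leftarrow\tau_j-s_j+s_{j+1}.$$

Since $s_j\le|I_j|^2/8\le|I_j|/8$, the new $j$th cell contains $[\tau_{j-1}+s_j,\tau_j-s_j]$. The thresholds therefore stay strictly ordered. The function $G_j$ is continuous and nonincreasing, so Step 1 is well defined. It ensures that $G_j(y_j)(x-y_j)\le0$ for all $x\in I_j$, and hence
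$$G_j(y_j)S_j\le0. \tag{3}$$

The analysis uses three lemmas. For a codebook $Q$ and a cell $I=[a,b]$, let
$$u_Q(I)=\max_T\big(\min\{T-a,\ b-T\}\big)_+ ,$$
where $T$ ranges over the thresholds of $Q$, and let $u_Q(I)=0$ if there are none. This is the depth to which the thresholds of $Q$ penetrate $I$.

**Lemma 1:** Let $Q$ be a grid codebook, $I=[a,b]\subset[0,1]$, and $y\in I$. At most one $e\in\mathcal E(Q)$ has $g_e(y;I)\ne0$. The point $\hat y=y+\sum_{e\in\mathcal E(Q)}g_e(y;I)$ satisfies
$$(x-\hat y)^2\le d_Q(x)+\min\{(x-y)^2,\ 8u_Q(I)\}\qquad\text{for all }x\in I. \tag{4}$$

*Proof:* An up edge with a nonzero correction has $\alpha<a\le y<\beta$. A down edge with a nonzero correction has $\alpha<y\le b<\beta$. In both cases $\alpha<y<\beta$, which holds for at most one edge of the path.

We first show that $(x-\hat y)^2\le d_Q(x)+(x-y)^2$. This is trivial if $\hat y=y$. Suppose the correction comes from an up edge, so that $\hat y=\min\{\beta,2a-\alpha\}>y$. If $x\ge\hat y$, then $|x-\hat y|\le|x-y|$. If $a\le x<\hat y$, then
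$$\beta-x\ge\hat y-x,\qquad x-\alpha\ge2a-\alpha-x\ge\hat y-x .$$
No code point lies in $(\alpha,\beta)$, so $d_Q(x)\ge(x-\hat y)^2$. Down edges are symmetric.

For the other bound, write $u=u_Q(I)$. The sum $\alpha+\beta$ increases along the path. Thus there is $q\in Q$ such that the edges before $q$ are up edges and those after $q$ are down edges.

We claim that $|\hat y-q|\le2u$. Suppose $y\le q$, the other case being symmetric. No down edge contributes, and no up edge moves $y$ beyond $q$, so $\hat y\le q$. The edge $(\alpha,q)$ gives $\hat y\ge\min\{q,2a-\alpha\}$. If $\alpha=-2$, this minimum is $q$. Otherwise it equals $q-2(T-a)_+$, where $T=(\alpha+q)/2$ is a threshold to the left of the midpoint of $I$. It is therefore at least $q-2u$, which proves the claim.

By the definition of $u$, the point $q$ is a nearest code point throughout the nonempty interval $[a+u,b-u]$. Every $x\in I$ is within $u$ of that interval, so $|x-q|\le\sqrt{d_Q(x)}+2u$. Consequently
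$$|x-\hat y|\le\sqrt{d_Q(x)}+4u.$$
Both $|x-\hat y|$ and $\sqrt{d_Q(x)}$ are at most $1$, so $(x-\hat y)^2\le d_Q(x)+8u$. ∎

The error term in (4) will be offset by a drop in a potential. Let $Q$ have thresholds $T_1,\dots,T_k$, where $k\le M-1$, and define
$$H(v)=\sum_{i=1}^k(v-T_i)_+,\qquad \Phi_Q(\tau)=\sum_{j=1}^{N-1}\Big(H(\tau_j)-\frac{jk}{N}\,\tau_j\Big).$$
Each summand is $k$-Lipschitz. Hence any two values of $\Phi_Q$ differ by at most $(N-1)(M-1)$.

**Lemma 2:** The change of $\Phi_Q$ in one block satisfies
$$\Delta\Phi_Q\le\sum_{j=1}^N\Big(\frac{M-1}{N}\,s_j-\min\{s_j,u_Q(I_j)\}\Big), \tag{5}$$
where the $I_j$ are the cells used in that block.

*Proof:* Convexity of $H$ gives, for $s,s'\ge0$,
$$H(v-s+s')-H(v)\le[H(v-s)-H(v)]+[H(v+s')-H(v)].$$
Apply this to every threshold and group the terms by cells. The two missing boundary terms satisfy $H(s_1)-H(0)\ge0$ and $H(1-s_N)-H(1)\ge-ks_N$. So the change in $\sum_{j=1}^{N-1}H(\tau_j)$ is at most $ks_N+\sum_{j=1}^N\Gamma_j$, where
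$$\Gamma_j=\int_0^{s_j}\big(H'(\tau_{j-1}+r)-H'(\tau_j-r)\big)\,dr .$$

The integrand is nonpositive because $s_j\le|I_j|/8$. For $r<u_Q(I_j)$ it is at most $-1$, because a threshold of $Q$ then lies between $\tau_{j-1}+r$ and $\tau_j-r$. Thus $\Gamma_j\le-\min\{s_j,u_Q(I_j)\}$.

The linear part of $\Phi_Q$ changes by
$$-\frac kN\sum_{j=1}^{N-1}j(s_{j+1}-s_j)=-ks_N+\frac kN\sum_{j=1}^Ns_j .$$
Adding the two contributions proves (5). ∎

Let $n_j$ be the number of samples of a block assigned to cell $j$. Following the advice of edge $e$ would have reduced $A_j$ by
$$r_{j,e}=2g_{j,e}S_j-n_jg_{j,e}^2 .$$

**Lemma 3:** Let $\ell\le n$. For every $j$ and $e$, the sum of $r_{j,e}$ over any run of consecutive full blocks is at most $4\ell\ln(10n)$.

*Proof:* Put $\xi=g_{j,e}S_j/(2\ell)$. Then $|\xi|\le1/2$, so all weights remain at least $1$. By (3), $\sum_ew_{j,e}$ grows by at most $|\mathcal E|$ per block. No weight therefore exceeds $|\mathcal E|(n/\ell+1)\le10n$.

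Each update multiplies $w_{j,e}$ by at least $1+\xi$. It follows that the sum of $\ln(1+\xi)$ over the run is at most $\ln(10n)$. Finally, $\ln(1+\xi)\ge\xi-\xi^2$ and $S_j^2\le\ell n_j$ give
$$4\ell\ln(1+\xi)\ge2g_{j,e}S_j-g_{j,e}^2S_j^2/\ell\ge r_{j,e}. \qquad∎$$

## IV. ONLINE SCALAR QUANTIZATION

### A. Performance and Complexity

**Theorem 1:** Let $N\ge2$ and $1\le\ell\le n$. For all $1\le M\le N$, all $m\ge0$, and all $x^n\in[0,1]^n$, Algorithm 1 satisfies
$$L_n\le\kappa L^*_{n,m}+2N\ln(10n)\Big(6\kappa M(m+1)\ell+\frac n\ell\Big),\qquad \kappa=\frac N{N-M+1}. \tag{6}$$
It can be implemented with $O(Nn)$ arithmetic operations on real numbers.

*Remark:* The algorithm depends on $M$ and $m$ only through the choice of $\ell$. For $m<n$, taking $\ell=\lceil\sqrt{n/(m+1)}\,\rceil$ gives the additive term stated in the abstract. For $N=M$, the choice $\ell=\lceil M^{-1}\sqrt{n/(m+1)}\,\rceil$ gives
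$$L_n\le M L^*_{n,m}+26M^2\sqrt{n(m+1)}\,\ln(10n). \tag{7}$$
(If the number inside the ceiling is below $1$, then (7) follows from $L_n\le n$.) With one extra bit per sample, $N=2M$, the factor is below $2$ for every $M$.

*Proof of Theorem 1:* Fix a grid codebook $Q$ with at most $M$ points, and consider a full block. Let $D_j$ be the distortion of $Q$ on the samples assigned to cell $j$, and let $R_j=\sum_{e\in\mathcal E(Q)}r_{j,e}$.

At most one edge of $Q$ proposes a nonzero correction to $y_j$. The corrected code point therefore has distortion $A_j-R_j$ on those samples. Summing (4) over them gives
$$A_j-R_j\le D_j+\min\{A_j,\,8\ell u_Q(I_j)\}=D_j+8\ell\min\{s_j,u_Q(I_j)\}.$$
Sum over $j$ and add $8\ell$ times (5). The minima cancel, leaving
$$\frac1\kappa\sum_jA_j\le\sum_j(D_j+R_j)-8\ell\,\Delta\Phi_Q .$$
Over a run of consecutive full blocks, the potential telescopes and Lemma 3 bounds the terms $R_j$. Thus
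$$\frac1\kappa\sum_{\text{run}}\sum_jA_j\le\sum_{t\in\text{run}}d_Q(x_t)+4\ell N(M+1)\ln(10n)+8\ell(N-1)(M-1). \tag{8}$$

Now let $Q$ be an arbitrary codebook. Round each code point to one of its two neighboring grid points without bias. This increases the expected distortion of each sample by at most $1/(4K^2)\le1/(4\ell)$. Some rounding does at least this well on the run. So (8) holds for $Q$ with an extra $1/(4\ell)$ per sample.

Consider a reference sequence with at most $m$ changes. The blocks within which the quantizer changes, together with a final incomplete block, contribute at most $(m+1)\ell$ to $L_n$. The other blocks form at most $m+1$ runs, each with a fixed quantizer. In each such block the actual distortion is at most $\sum_jA_j+h+1$, since rounding $y_j$ costs at most $1/\ell$ per sample. Therefore
$$L_n\le\kappa L^*_{n,m}+\Big(h+1+\frac\kappa4\Big)\frac n\ell+\kappa(m+1)\ell\,\big[4N(M+1)\ln(10n)+8(N-1)(M-1)+1\big].$$
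The bracket is at most $12NM\ln(10n)$. Also, $h+1+\kappa/4\le N\log_2(4n)\le2N\ln(10n)$. This proves (6).

It remains to count operations. Each $G_j$ is a monotone sum of at most $5\ell$ piecewise linear terms with one breakpoint each. To find a zero, evaluate $G_j$ at the median remaining breakpoint and keep the side that contains a zero. On that side at least half of the remaining terms are affine, and they can be merged into one. With linear-time selection [17], the search takes $O(\ell)$ operations. All other steps take $O(N\ell)$ operations per block. ∎

### B. Lower Bounds

The next two results concern the two terms of (6).

**Theorem 2:** Let $N\ge2$, $1\le M\le N$, and $0\le C<N/(N-M+1)$. There is $\delta>0$ such that, for every $n$ and every deterministic zero-delay code with $N$ symbols, some $x^n$ satisfies $L_n\ge CL^*_{n,0}+\delta n$. Consequently
$$\kappa^*=\frac N{N-M+1}.$$

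**Theorem 3:** Let $N=M\ge2$ and $1\le m\le n$. For every deterministic zero-delay code with $M$ symbols, there is a sequence $x^n$ with
$$L^*_{n,m}=0\qquad\text{and}\qquad L_n\ge\frac{\sqrt{nm}}{12M^2}.$$

*Remark:* The reference distortion in Theorem 3 is zero. For fixed $M$ and $m\ge1$, the additive term in (7) therefore cannot be improved by more than a logarithm, however large a factor is allowed.

We prove Theorem 2 through a lemma that also applies to the network problems of Section V. The argument adapts the paging adversary to widely separated scales. For $k\ge1$ and $0<\theta<1/2$, put
$$z_0=0,\qquad z_i=\theta^{k-i}\quad(1\le i\le k).$$
For a sequence with values in $\{z_0,\dots,z_k\}$, let $W_i$ be $z_i^2$ times the number of occurrences of $z_i$, and let $W=\sum_{i=1}^kW_i$.

**Lemma 4:** Suppose that $k\ge1$ and $\lambda,\kappa>0$ have the following properties.

(a) For every deterministic code and every past $x^{t-1}$, there is a set $Y$ of at most $k$ real numbers such that, for all $x_t$, the expected distortion at time $t$ is at least $\lambda\min_{y\in Y}(x_t-y)^2$.

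(b) For every $\theta$, all sequences with values in $\{z_0,\dots,z_k\}$ satisfy $L^*_{n,0}\le\lambda W/\kappa$.

Then for every $0\le C<\kappa$ there is $\delta>0$ such that, for all $n$, every deterministic code has $L_n\ge CL^*_{n,0}+\delta n$ on some sequence. In particular, $\kappa^*\ge\kappa$.

*Proof:* Choose $\theta$ with $C<(1-2\theta)^2\kappa$. Let $\rho_0=2\theta z_1$, and let $\rho_i=(1-2\theta)z_i$ for $i\ge1$. The $k+1$ intervals $(z_i-\rho_i,z_i+\rho_i)$ are disjoint, so at each time one of them misses $Y$. Let $x_t$ be its center. The resulting sequence satisfies
$$L_n\ge\lambda(1-2\theta)^2W\ge(1-2\theta)^2\kappa L^*_{n,0},\qquad L_n\ge\lambda n\min_i\rho_i^2 .$$
Hence
$$L_n-CL^*_{n,0}\ge\Big(1-\frac C{(1-2\theta)^2\kappa}\Big)\lambda n\min_i\rho_i^2.$$
The last assertion follows because $L^*_{n,m}\le L^*_{n,0}$. ∎

*Proof of Theorem 2:* Condition (a) holds with $k=N$ and $\lambda=1$, where $Y$ is the set of possible next reproductions. For (b), take the codebook consisting of $0$ and the $M-1$ points $z_i$, $i\ge1$, with the largest $W_i$. Its distortion is at most $(N-M+1)W/N$. Lemma 4 gives the lower bound, and Theorem 1 gives the matching upper bound. ∎

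*Proof of Theorem 3:* Let $P=\{0,1/M,\dots,(M-1)/M\}$. Call time $t$ an *error* if $|x_t-\hat x_t|\ge1/(2M)$. Call a history of channel symbols *tuned* if every point of $P$ is at distance less than $1/(2M)$ from one of the $M$ possible next reproductions.

After an untuned history, some input in $P$ forces an error. After a tuned history, the reproductions are in one-to-one correspondence with $P$. The input $1$ then forces an error. Moreover, for each symbol $b$, there is an input in $P$ for which every symbol other than $b$ causes an error.

Put $k=\lceil m/2\rceil$ and $r=\lfloor\sqrt{n/k}\rfloor$. Build the source in rounds of two kinds.

- If all extensions of the current history by $0,\dots,r-1$ symbols are tuned, present the input $1$ for $r$ steps. This *burst* causes $r$ errors.
- Otherwise, take a shortest extension that is untuned, and present the inputs in $P$ that correspond to its symbols. If the encoder deviates from the extension, an error occurs and the round ends. If it does not, one more input in $P$ forces an error. The round takes at most $r$ steps.

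Stop after the $k$th burst, or when fewer than $r$ steps remain. Repeat the last input until time $n$.

The codebooks $P$ and $\{1\}$ reproduce this sequence exactly, with at most $2k-1\le m$ changes. The number of errors is at least $\min\{kr,\lfloor n/r\rfloor\}\ge\sqrt{nk}/2$. Thus $L_n\ge\sqrt{nk}/(8M^2)\ge\sqrt{nm}/(12M^2)$. ∎

## V. ONLINE MULTIRESOLUTION AND MULTIPLE DESCRIPTION QUANTIZATION

The encoder now sends a pair of indices, from alphabets of sizes $M_1,M_2\ge2$. Index $i$ is erased with a known probability $p_i<1$, independently across channels and time. The decoder sees the erasures, and there is no feedback. Encoder and decoder remain deterministic and have zero delay. Here $L_n$ is the cumulative distortion averaged over the erasures.

A *memoryless code* $Q$ consists of a map from inputs to index pairs and a table giving a reproduction point in $[0,1]$ for each channel output. Its expected distortion at $x$ is $d_Q(x)$. Following [4], we use reference classes with interval cells.

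- *Multiresolution:* $p_1=0$ and $p_2=p$. The first index specifies one of at most $M_1$ base intervals. The second specifies one of at most $M_2$ subintervals of that interval.
- *Balanced multiple description:* $p_1=p_2=p$ and $M_1=M_2=M$. Each index is determined by its own partition into at most $M$ intervals.

For each class, define $L^*_{n,m}$ and $\kappa^*$ as in Section II. The online code need not have interval cells.

Let $\mathcal X_n=\{(i-\frac12)/n:1\le i\le n\}$. Let $\mathcal Q_n$ be the finite class of reference codes restricted to $\mathcal X_n$ whose reproduction points are multiples of $1/n$. The reference class *can be rounded with factor $\kappa$* if, for every $n$ and every distribution $\mu$ on $\mathcal Q_n$, there is a memoryless code $\bar Q$ with the same index alphabets such that
$$d_{\bar Q}(x)\le\kappa\,\mathbb E_{Q\sim\mu}d_Q(x)\qquad\text{for all }x\in\mathcal X_n. \tag{9}$$

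The next result replaces the random draw in the block scheme of [4] by this rounding. It is proved in the Appendix.

**Theorem 4:** Suppose one of the two reference classes can be rounded with factor $\kappa$. For $n\ge2$, $1\le\ell\le n$, and $0<\varepsilon\le1$, there is a deterministic zero-delay code such that, for all $m$ and $x^n$,
$$L_n\le(1+\varepsilon)\kappa L^*_{n,m}+c\Big(\frac{(m+1)\ell}\varepsilon+\frac n\ell\Big)\ln^2n .$$
The constant $c$ depends only on $M_1$, $M_2$, $p$, and $\kappa$. In particular, $\kappa^*\le\kappa$.

*Remark:* For $m<n$, take $\varepsilon=((m+1)/n)^{1/3}$ and $\ell=\lceil1/\varepsilon\rceil$. Since $L^*_{n,m}\le n$, this gives the factor $\kappa$ itself with additive term $O(n^{2/3}(m+1)^{1/3}\ln^2n)$. We do not claim linear complexity for these codes.

To construct roundings, call the space between two consecutive points of $\mathcal X_n$ a *gap*. A partition *cuts* a gap if it separates the two points. For a measure $\nu$ on the gaps and an interval $I\subset\mathcal X_n$, let $\nu(I)$ be the mass of the gaps inside $I$.

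**Lemma 5:** For every $k\ge1$, the interval $I$ can be split into at most $k$ intervals $J$ with $\nu(J)\le\nu(I)/k$.

*Proof:* Scan from the left, and start a new interval whenever the next gap would raise the current mass above $\nu(I)/k$. Each interval ended in this way, together with the gap after it, has mass greater than $\nu(I)/k$. This can happen at most $k-1$ times. ∎

### A. Multiresolution Quantization

**Theorem 5:** For the multiresolution class with $M_1,M_2\ge2$ and $0<p<1$,
$$\kappa^*=\max\Big\{M_1,\ \frac{M_1M_2}{1+pM_1(M_2-1)}\Big\}. \tag{10}$$

*Remark:* The two expressions agree at $p=1/M_1$. For all larger loss probabilities, the factor is that of the base layer alone, however fine the refinement is.

*Proof of Theorem 5:* Let $\kappa$ be the right side of (10).

*Upper bound.* We verify (9). Let $Q\sim\mu$, and let $Q_1(x)$ and $Q_2(x)$ be its base and refined reproductions. Then
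$$d_Q(x)=p(x-Q_1(x))^2+(1-p)(x-Q_2(x))^2.$$

Let $\nu$ assign to each gap the probability that the base partition of $Q$ cuts it. The total mass is at most $M_1-1$. By Lemma 5, there are at most $M_1$ intervals $I$ that partition $\mathcal X_n$ and have $\nu(I)\le1-1/M_1$. These are the base cells of $\bar Q$.

Fix such an $I$. Let $F$ be the event that $Q$ has no base cut inside $I$. Then
$$\pi:=\mathbb P(F)\ge1-\nu(I)\ge1/M_1.$$
On $F$, the function $Q_1$ is constant on $I$. Let the base reproduction $c_I$ be the conditional mean of this constant given $F$.

Define a second measure $\nu_I$ on the gaps of $I$ by giving each gap the mass
$$p\,\mathbb P(\text{base cut at the gap})+(1-p)\,\mathbb P(F\text{ and a refinement cut at the gap}).$$
On $F$ there are at most $M_2-1$ refinement cuts inside $I$. Hence
$$\nu_I(I)\le p\,\nu(I)+(1-p)\pi(M_2-1).$$
Apply Lemma 5 to $\nu_I$ with $k=M_2$. The resulting intervals $J$ are the refined cells of $\bar Q$.

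Fix such a $J$. Let $F_1\supset F$ be the event that $Q$ has no base cut inside $J$. Let $F_2$ be the event that $F$ occurs and $Q$ has no refinement cut inside $J$. By the union bound,
$$
\begin{aligned}
\omega&:=p\,\mathbb P(F_1)+(1-p)\,\mathbb P(F_2)\ \ge\ p+(1-p)\pi-\nu_I(J)\\
&\ge p\Big(1-\frac{\nu(I)}{M_2}\Big)+\frac{(1-p)\pi}{M_2}\ \ge\ \frac{1+pM_1(M_2-1)}{M_1M_2}\ \ge\ \frac1\kappa .
\end{aligned}
$$
For $x\in J$, Jensen's inequality on $F$ gives
$$
\begin{aligned}
\kappa\,\mathbb E d_Q(x)-p(x-c_I)^2\ \ge\ &(\kappa\pi-1)\,p\,(x-c_I)^2\\
&+\kappa p\,\mathbb E\big[(x-Q_1(x))^2;\,F_1\setminus F\big]\\
&+\kappa(1-p)\,\mathbb E\big[(x-Q_2(x))^2;\,F_2\big].
\end{aligned}
$$

Here $\kappa\pi\ge1$, and on $F_i$ the function $Q_i$ is constant on $J$. The right side is thus a nonnegative combination of squares $(x-v)^2$ whose centers and weights do not depend on $x\in J$. The total weight is $\kappa\omega-p\ge1-p$.

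Let the refined reproduction $y_J$ be the weighted mean of the centers. By convexity, the right side is at least $(1-p)(x-y_J)^2$. This proves (9), and Theorem 4 gives $\kappa^*\le\kappa$.

*Lower bound.* We apply Lemma 4 twice. The past $x^{t-1}$ determines all earlier channel inputs. Given an erasure at time $t$, the conditional mean of $\hat x_t$ therefore depends on $x_t$ only through the first index. By Jensen's inequality, condition (a) holds with $k=M_1$ and $\lambda=p$.

For (b), choose $i\ge1$ with the smallest $W_i$. Put $z_{i-1}$ and $z_i$ in one base cell, reproduced by $z_{i-1}$. Give every other point its own base cell, and let the refinement be exact. The distortion is at most $pW_i\le pW/M_1$. Hence $\kappa^*\ge M_1$, which settles the case $p\ge1/M_1$.

Now let $p<1/M_1$. The unconditional mean of $\hat x_t$ depends on $x_t$ only through the index pair. So (a) also holds with $k=M_1M_2$ and $\lambda=1$.

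For this $k$, again merge $z_{i-1}$ with $z_i$, where $W_i$ is smallest. This leaves $k$ refined cells, which we group into $M_1$ consecutive groups of $M_2$. Reproduce each refined cell and each base cell by the smallest point $z_j$ in it. Every $z_j$ is then reproduced by points of $[0,z_j]$. The base layer reproduces $M_1-1$ nonzero points exactly, and each of these has $W_j\ge W_i$. Thus
$$L^*_{n,0}\le p\big(W-(M_1-1)W_i\big)+(1-p)W_i=pW+(1-pM_1)W_i .$$
Since $W_i\le W/k$, this is at most $W(1+pM_1(M_2-1))/(M_1M_2)$. Lemma 4 gives the second term of (10). ∎

### B. Multiple Description Quantization

**Theorem 6:** For the balanced multiple description class with $M\ge2$ and $0<p<1$,
$$\frac1{p+2(1-p)/M}\le\kappa^*\le\min\Big\{20M,\ \frac2p\Big\}.$$
In particular, $\frac13\min\{M,1/p\}\le\kappa^*\le20\min\{M,1/p\}$.

*Remark:* At $p=0$ the reference class consists of $(2M-1)$-level quantizers, while the two channels together carry $M^2$ symbols. Theorem 2 then gives $\kappa^*=M^2/(M^2-2M+2)\le2$. The lower bound of Theorem 6, however, tends to $M/2$ as $p\downarrow0$. For large $M$, the optimal factor is therefore discontinuous at $p=0$.

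*Proof of Theorem 6:* *Lower bound.* Conditioning on erasure of the second index shows, as before, that condition (a) of Lemma 4 holds with $k=M$ and $\lambda=p$.

For (b), let $W_i$ and $W_{i'}$, with $i\ne i'$, be the two smallest of $W_1,\dots,W_M$. Let the first side quantizer merge $z_i$ into $z_{i-1}$, and let the second merge $z_{i'}$ into $z_{i'-1}$. Each reproduces all other points exactly. The two indices together identify the input. Output $0$ if both are lost. Then
$$L^*_{n,0}\le p^2W+p(1-p)(W_i+W_{i'})\le pW\big(p+2(1-p)/M\big),$$
and Lemma 4 applies.

*Rounding with factor $2/p$.* A reference code cuts at most $2M-2$ gaps. By Lemma 5, we can split $\mathcal X_n$ into at most $M^2$ intervals, each containing at most $(2M-2)/M^2\le1/2$ cuts in expectation.

Give each interval its own index pair. When both indices arrive, output the conditional mean of the central reproduction of $Q$, given that the interval is uncut. By Jensen's inequality, the squared error is at most twice the mean central squared error of $Q$.

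When any index is lost, output $\mathbb Ec_Q$, where $c_Q$ is the output of $Q$ when both are lost. This case contributes at most $2p\,\mathbb E(x-c_Q)^2$, whereas $\mathbb Ed_Q(x)$ contains the term $p^2\,\mathbb E(x-c_Q)^2$. Hence (9) holds with $\kappa=2/p$.

*Rounding with factor $20M$.* We use the filtering idea of Lin and Vitter [16]. A reference code $Q$ uses at most $2M-1$ index pairs. For each such pair $b$, let $\hat X_b$ be the random reproduction when $b$ is sent. With expectation over the erasures, define
$$\sigma_Q(x)=\min_b\big(\mathbb E(x-\hat X_b)^2\big)^{1/2}.$$
The function $\sigma_Q$ is $1$-Lipschitz and satisfies $\sigma_Q^2\le d_Q$. Also, $\sigma_Q(x)$ is at least the distance from $x$ to the nearest of the means $\mathbb E\hat X_b$.

Put $f(x)=(\mathbb E_{Q\sim\mu}\sigma_Q(x)^2)^{1/2}$. By Markov's inequality, the interval $[x-2f(x),\,x+2f(x)]$ contains one of these means with probability at least $3/4$. Any disjoint family of such intervals therefore has at most $\frac43(2M-1)\le8M/3$ members.

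Go through $\mathcal X_n$ in order of increasing $f$, and select a point if its interval is disjoint from those already selected. Every $x$ then has a selected point $x'$ with $f(x')\le f(x)$ and $|x-x'|\le4f(x)$.

The sum of $\sigma_Q(x')^2/f(x')^2$ over the selected points with $f(x')>0$ has mean at most $8M/3$. If $f(x')=0$, then $\sigma_Q(x')=0$ throughout the support of $\mu$. Thus some $Q$ in the support has $\sigma_Q(x')\le\sqrt{8M/3}\,f(x')$ at every selected point. For this $Q$ and all $x\in\mathcal X_n$,
$$\sigma_Q(x)^2\le\big(\sqrt{8M/3}+4\big)^2f(x)^2\le20M\,\mathbb E_{Q'\sim\mu}d_{Q'}(x),$$
where we used $M\ge2$.

Let $\bar Q$ use the table of $Q$ and send the minimizing pair $b$. Then $d_{\bar Q}=\sigma_Q^2$, which proves (9). Theorem 4 completes the proof. ∎

## VI. CONCLUSION

Under squared error, a deterministic zero-delay code can track the best scalar quantizer within the factor $N/(N-M+1)$, and within no smaller factor. The factor is attained in linear time. At equal rates and with at least one change of quantizer, the additive term is also optimal in $n$ and $m$ up to a logarithm. For network quantizers with interval cells, we found the exact factor in the two-layer multiresolution case and its order in the balanced two-description case.

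The exact two-description factor remains open, as does the logarithmic gap between (7) and Theorem 3. We also do not know the best additive term when $N>M$ or $m=0$, or whether (7) can be attained without knowing $m$.

## APPENDIX

*Proof of Theorem 4:* Divide $[0,1]$ into $n$ equal bins, and let $\bar x\in\mathcal X_n$ be the center of the bin containing $x$. We first show that each reference code $Q$ has a counterpart $Q'\in\mathcal Q_n$ with
$$d_{Q'}(\bar x)\le d_Q(x)+2/n\qquad\text{for all }x\in[0,1]. \tag{11}$$
This is a variant of the covering lemma in [4].

Among the index pairs that $Q$ uses on a bin, assign to the center the pair with the least expected distortion at the center. The new encoder is the old one composed with an increasing map from $\mathcal X_n$ to $[0,1]$, so it has the required interval structure. Moving $x$ to $\bar x$ changes the distortion of any fixed pair by at most $1/n$. Rounding the table to multiples of $1/n$ costs at most another $1/n$. This proves (11). Note also that $\ln|\mathcal Q_n|=O(\ln n)$.

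For block $i$, put $\Lambda_i(Q)=\ell^{-1}\sum_t d_Q(\bar x_t)\in[0,1]$, with the sum over the block. Starting from the uniform distribution $\mu_1$ on $\mathcal Q_n$, the encoder computes the fixed-share distributions [15]
$$\mu_{i+1}(Q)=\Big(1-\frac1n\Big)\frac{\mu_i(Q)e^{-\varepsilon\Lambda_i(Q)}}{Z_i}+\frac1{n|\mathcal Q_n|},\qquad Z_i=\mathbb E_{\mu_i}e^{-\varepsilon\Lambda_i}.$$
By convexity and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$,
$$\ln Z_i\le-\frac\varepsilon{1+\varepsilon}\,\mathbb E_{\mu_i}\Lambda_i .$$
Consider any run of consecutive blocks. The weight of $Q'$ starts at no less than $1/(n|\mathcal Q_n|)$ and ends at no more than $1$. Since $(1-1/n)^n\ge1/4$, it follows that
$$\sum_{i\in\text{run}}\mathbb E_{\mu_i}\Lambda_i\le(1+\varepsilon)\Big(\sum_{i\in\text{run}}\Lambda_i(Q')+\frac{\ln(4n|\mathcal Q_n|)}\varepsilon\Big). \tag{12}$$

At the start of block $i$, the encoder obtains $\bar Q$ from $\mu_i$ by (9) and rounds its table to multiples of $1/n$. It describes the table with $O(\ln n)$ symbols on the first channel. If $p_1>0$, each symbol is repeated $\lceil2\ln n/\ln(1/p_1)\rceil$ times. The description has length $O(\ln^2n)$ and fails with probability $O(n^{-2}\ln n)$.

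In the rest of the block, the encoder applies $\bar Q$ to $\bar x_t$. The decoder outputs $1/2$ whenever it does not have the table. The expected distortion of the block is therefore at most
$$\kappa\ell\,\mathbb E_{\mu_i}\Lambda_i+O(\ln^2n).$$
This also holds if the description does not fit in the block, since then the block has length $O(\ln^2n)$.

Finally, fix a reference sequence with at most $m$ changes. The blocks containing a change, and a final incomplete block, cost at most $(m+1)\ell$. Apply (11) and (12) to each of the at most $m+1$ remaining runs and sum. This gives the stated bound.

For fixed $\varepsilon$ and $\ell=\lceil\sqrt{n/(m+1)}\,\rceil$, the additive term is $o(n)$ whenever $m=o(n/\ln^4n)$. Hence $\kappa^*\le(1+\varepsilon)\kappa$ for every $\varepsilon$. ∎
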